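\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\opt}{\mathrm{opt}_{\mathrm{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Attaining the tensor PCA bound via noncommuting variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

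\begin{document}
\maketitle

\begin{abstract}
A cubic form in $n$ variables with iid Gaussian coefficients has maximum
$\Theta(n^{1/2})$ on the unit sphere. The degree-$4$ sum-of-squares certificate of
Hopkins, Shi, and Steurer proves the bound $\tilde O(n^{3/4})$, and this sets the
threshold of their algorithm for tensor PCA. We ask whether $n^{3/4}$ is the true
maximum of the same form over a larger domain, and we show that it is. When the
variables are self-adjoint operators in a tracial von Neumann algebra, the maximum
of the trace of the form is $\Theta(n^{3/4})$ with high probability. Consequently,
sum-of-squares proofs that only reorder monomials cyclically cannot improve on
degree $4$ by more than a constant factor, at any degree.

The main step is deterministic. If the slices of a symmetric tensor $\bY$ make
$\sum_i Y_i\otimes Y_i$ small outside one trivial direction, then $\bY$ is the
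third-moment tensor of an orthonormal family of operators. We construct the trace
explicitly, by a Wick-type formula that sums over planar trivalent graphs.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The solutions of a convex relaxation usually only imitate solutions of the original
problem. Sometimes they have a concrete meaning. The standard example is Tsirelson's
theorem \cite{Tsi87}: the semidefinite relaxation of a bilinear problem on the
hypercube computes the exact optimum of that problem with operators in place of
numbers. We look for such a meaning in the cubic problem behind tensor principal
component analysis (PCA).

In the model of Montanari and Richard \cite{MR14}, one receives
$\bT=\tau\cdot v^{\otimes3}+\bA$, where $\bA$ has iid standard Gaussian entries,
and seeks the unit vector $v$. A relaxation succeeds once $\tau$ is well above the
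bound it can prove on the noise polynomial $\bA(x)=\sum_{ijk}A_{ijk}x_ix_jx_k$ over
the unit sphere. The true maximum is $\Theta(n^{1/2})$, and the norm of the unfolded
tensor gives $\Theta(n)$. Hopkins, Shi, and Steurer \cite{HSS15} showed that
degree-$4$ sum-of-squares (SoS) gives $n^{3/4}$, up to logarithmic factors.

Their certificate uses commutativity in one place. To pass from the matrix $AA^T$ to
the matrix $\sum_iA_i\otimes A_i$, it rewrites $x_{k'}x_{j'}x_jx_k$ as
$x_{j'}x_jx_kx_{k'}$. This is a cyclic shift, so it remains valid for operators
under a trace. The certificate therefore also bounds the following problem.

\begin{problem}[Tracial Maximum of a Cubic]\label{prob:main}
Given a $3$-tensor $\bA$, determine
\[
\opt(\bA)=\sup\Big\{\operatorname{Re}\tr\sum_{ijk}A_{ijk}X_iX_jX_k\ :\
X_i=X_i^*,\ \sum_iX_i^2\preceq1\Big\},
\]
where $X_1,\dots,X_n$ lie in any von Neumann algebra with a tracial state $\tr$.
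\end{problem}

The number $\operatorname{Re}\tr X_iX_jX_k$ is symmetric in $i,j,k$. So $\opt(\bA)$
depends only on the ordinary polynomial $\bA(x)$, and no ordering convention is
involved. For Gaussian $\bA$ it lies between $\Omega(n^{1/2})$ and
$\tilde O(n^{3/4})$. Our question is where.

\subsection{Results}

\paragraph{The tracial maximum.} The SoS bound is attained.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that, for large $n$ and $\bA$ with iid standard
Gaussian entries, with probability at least $1-e^{-cn^{3/2}}$,
\[
c\,n^{3/4}\le\opt(\bA)\le C\,n^{3/4}.
\]
The lower bound is achieved by operators with $X_i^2=1/n$ for every $i$.
\end{theorem}

If the trace is replaced by an arbitrary state, the maximum is easily seen to be
$\Theta(n)$ (Remark~\ref{rem:state}). Thus each of the three bounds above is a true
maximum of $\bA$: $n^{1/2}$ over numbers, $n^{3/4}$ over operators in a trace, and
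$n$ over operators in a state.

\paragraph{Lower bounds at every degree.} A \emph{cyclic} SoS certificate is one
that reorders monomials only by cyclic shifts (Definition~\ref{def:cyclic}).

\begin{corollary}\label{cor:sos}
The following hold with high probability.
\begin{enumerate}
\item No cyclic SoS certificate, of any degree, proves a bound below $cn^{3/4}$ for
$\bA(x)$ on the sphere.
\item If $\tau\le cn^{3/4}/3$, then Problem~\ref{prob:main} for
$\bT=\tau\cdot v^{\otimes3}+\bA$ has a solution of value at least $2\tau$ that is
constructed from $\bA$ alone. If $\tau\ge n^{3/4}/\varepsilon$, then every solution
of value at least $\bT(v)$ has $\sum_iv_i\tr X_i\ge1-O(\varepsilon)$.
\end{enumerate}
\end{corollary}

Ordinary SoS improves polynomially on $n^{3/4}$ at degree $n^{\delta}$
\cite{BGL17,RRS17}. By the corollary, no such tradeoff is possible with cyclic
shifts alone.

\paragraph{General tensors.} Randomness enters our proof through one operator norm.
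Let $w=\sum_je_j\otimes e_j$. For a symmetric $3$-tensor $\bS$ with slices $S_i$, put
\[
\lambda(\bS)=\min_{\beta\ge0}\Big\|\sum_iS_i\otimes S_i-\beta\,ww^T\Big\|^{1/2}.
\]
This is the quantity that \cite{HSS15} estimate to show that a random cubic is
``$\lambda$-bounded.'' We show that it also produces solutions.

\begin{theorem}\label{thm:moments}
There is a constant $c_0>0$ with the following property. If $n\ge4$ and $\bY$ is a
symmetric $3$-tensor with $\lambda(\bY)\le c_0$, then some tracial von Neumann
algebra contains self-adjoint $Z_1,\dots,Z_n$ such that, for all $i,j,k$,
\[
\tr Z_i=0,\qquad\tr Z_iZ_j=\delta_{ij},\qquad\tr Z_iZ_jZ_k=Y_{ijk},\qquad
\tr Z_i^4\le3 .
\]
\end{theorem}

\begin{theorem}\label{thm:general}
Let $n\ge4$, let $\bS\neq0$ be symmetric, and put
$\kappa=\lambda(\bS)^2n^{3/2}/\|\bS\|_F^2$. Then
\[
c\,\kappa^{-4}\lambda(\bS)\le\opt(\bS)\le2\lambda(\bS).
\]
\end{theorem}

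One always has $\kappa\ge1/4$, by Lemma~\ref{lem:beta}. So the certificate is tight
up to a constant whenever it is within a constant of the least value that the
Frobenius norm allows.

\subsection{Techniques}

A degree-$d$ SoS lower bound specifies moments up to degree $d$. To obtain operators
we must specify moments of \emph{all} degrees for one fixed tensor, keeping them
positive and of at most exponential growth. Random-matrix estimates for individual
terms lose their force when the degree far exceeds $n$, so our construction is
deterministic.

The moments of free circular variables are sums over noncrossing pairings. We sum
instead over Kuperberg's non-elliptic webs \cite{Kup96}, which are planar bipartite
trivalent graphs with no short inner faces. Each vertex carries a copy of $\bY$.
Splitting every web at its first and last minimum cuts factors the moment matrix as
$\xi^TQ\xi$. By a curvature count, the webs in $Q$ are circuits in the single gate
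$H=\sum_iY_i\otimes Y_i$. If $\|H\|$ were small, $Q$ would be positive.

The difficulty is that $H$ has an eigenvalue of order $\sqrt n$, with eigenvector
close to $w$. Scaling $\bY$ down to control it would give only the value $n^{1/2}$.
We cancel this eigenvalue with a second kind of edge, which has negative weight and
turns each gate into $H-\beta ww^T$. The moments remain cyclically invariant, but the
factorization now passes through a space with an indefinite form. The central step,
Lemma~\ref{lem:layer}, expresses the new coordinates of $\xi$ in terms of the
ordinary ones. In that expression each new edge gains a factor $n^{-1/4}$, and we
show that it accounts for at most one loss of $n^{1/4}$. The powers of $n$ cancel,
and an induction on degree proves positivity.

\subsection{Related Work}

Upper bounds for tensor PCA at higher degree appear in
\cite{BGL17,RRS17,WEM19,KX25}, and lower bounds up to degree $n^{\Omega(1)}$ in
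\cite{HKP17,PR20}. A pseudo-expectation also rules out cyclic certificates of the
same degree. Such bounds must fall to $n^{1/2}$ as the degree grows, because the SoS
hierarchy converges, so they do not give Theorem~\ref{thm:main}. We know of no
earlier lower bound on $\opt(\bA)$ beyond the scalar one, $\Omega(n^{1/2})$.

Trace optimization and sums of squares modulo commutators are studied in
\cite{KS08,BCKP13}, and worst-case constraint satisfaction over operators in
\cite{CMS24}. The closest phenomenon to ours is the density threshold for random
groups \cite{Gro93,Zuk03,Oll04}: a group on $n$ generators with
$n^{3/2-\varepsilon}$ random relators of length three is infinite and hyperbolic.
That analogy suggested the use of nonpositively curved diagrams. It does not give our
bound, since fixing the signs of $n^{3/2}$ monomials contributes only $\tilde O(1)$
to the objective. We need a small bias on all $n^3$ monomials at once.

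Several of our tools are borrowed. Bo\.zejko and Speicher \cite{BS94} build operators
by placing a contractive $4$-tensor at the crossings of a pairing, and
Theorem~\ref{thm:moments} can be read as a trivalent counterpart. Traces given by
planar diagrams also appear in \cite{GJS10}. Minimum cuts in webs, and the curvature
argument that relates them, come from \cite{Kup96,KK99}; Lemma~\ref{lem:circuit} is
a variant of their arguments. Factoring a moment matrix at extreme minimum separators
and correcting it recursively is the method of \cite{BHK19}. What we add is the trace
itself, with its cancelling edges, and a proof of positivity that is uniform in both
the degree and $n$.

\section{Preliminaries}

\subsection{Notation}
Tensors are real, and $n\ge4$. For a $3$-tensor $\bS$, the matrix $S$ is its
$n^2\times n$ unfolding and $S_1,\dots,S_n$ are its slices. We write $\|\cdot\|$ for
the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For tuples of operators,
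$\bS(E,P,Q)=\sum_{ijk}S_{ijk}E_iP_jQ_k$ and $\bS(X)=\bS(X,X,X)$. The letters $c,C$
denote positive absolute constants.

\subsection{Traces and Cyclic Certificates}
A tracial von Neumann algebra comes with a faithful normal state $\tr$ satisfying
$\tr XY=\tr YX$. Matrices with the normalized trace are an example. We write
$\|X\|_2^2=\tr X^*X$.

\begin{definition}\label{def:cyclic}
Let $\bS$ be the symmetrization of $\bA$. A \emph{cyclic SoS certificate} of the
bound $b$ is an identity
\[
b-\bS(x)=\sum_as_a^*s_a+\sum_a(p_aq_a-q_ap_a)+\sum_ap_a'\Big(\sum_ix_i^2-1\Big)q_a'
\]
between polynomials in noncommuting self-adjoint variables $x_1,\dots,x_n$.
\end{definition}

\section{Certifying Bounds over Operators}

We first record what a bound on $\lambda$ implies about $\beta$ and the unfolding.

\begin{lemma}\label{lem:beta}
Let $\bS$ be symmetric, $H=\sum_iS_i\otimes S_i$, and $\beta\ge0$. If
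$\|H-\beta ww^T\|\le\eta$, then $\beta\le3\eta/\sqrt n$ and
$\|S\|^2\le4\eta\sqrt n$.
\end{lemma}
\begin{proof}
The entries of $SS^T-\beta\Id$ are a rearrangement of those of $H-\beta ww^T$. So its
Frobenius norm is at most $\eta n$, and its trace is
$\langle w,(H-\beta ww^T)w\rangle\ge-\eta n$. Since $SS^T$ has rank at most $n$,
\[
\beta n^2-\eta n\le\Tr SS^T\le\sqrt n\,\|SS^T\|_F\le n^{3/2}(\eta+\beta).
\]
For $n\ge4$ this gives the first claim. The vector $Hw$ lists the entries of
$\sum_iS_i^2=S^TS$. Hence $\|S^TS-\beta n\Id\|_F\le\eta\sqrt n$, which gives the
second.
\end{proof}

The next lemma is the argument of \cite{HSS15}, carried out under a trace.

\begin{lemma}\label{lem:upper}
For symmetric $\bS$ and self-adjoint tuples $E,P,Q$,
\[
|\tr\bS(E,P,Q)|^2\le4\lambda(\bS)^2\cdot\sum_i\|E_i\|_2^2\cdot
\Big\|\sum_jP_j^2\Big\|_2\cdot\Big\|\sum_kQ_k^2\Big\|_2 .
\]
In particular $\opt(\bS)\le2\lambda(\bS)$.
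\end{lemma}
\begin{proof}
Let $\beta$ attain $\lambda=\lambda(\bS)$, and let $B_i=\sum_{jk}S_{ijk}P_jQ_k$. By
Cauchy--Schwarz it suffices to bound $\sum_i\|B_i\|_2^2$. A cyclic shift gives
\[
\sum_i\|B_i\|_2^2=\sum_{j,j',k,k'}H[(j,j'),(k,k')]\,\tr(P_jP_{j'})^*(Q_kQ_{k'}).
\]
We have $\sum_{jj'}\|P_jP_{j'}\|_2^2=\|\sum_jP_j^2\|_2^2$, and likewise for $Q$.
Writing $H=(H-\beta ww^T)+\beta ww^T$ therefore bounds the sum by
$(\lambda^2+\beta)\|\sum_jP_j^2\|_2\|\sum_kQ_k^2\|_2$. Finally
$\beta\le\frac32\lambda^2$ by Lemma~\ref{lem:beta}.
\end{proof}

The bound $2\lambda$ has a cyclic certificate of degree $4$. With
$B_i=\sum_{jk}S_{ijk}x_jx_k$, combine
\[
2\lambda\,\bS(x)=\lambda^2\sum_ix_i^2+\sum_iB_i^2-\sum_i(\lambda x_i-B_i)^2
\]
with the same cyclic shift and the inequality $H\preceq\lambda^2\Id+\beta ww^T$.

\begin{remark}\label{rem:state}
The trace is needed. For a unit vector $\psi$ and $\sum_iX_i^2\preceq1$, we have
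$\sum_i\|X_i\psi\|^2\le1$ and $\sum_{jk}\|X_jX_k\psi\|^2\le1$. So
$|\langle\psi,\bA(X)\psi\rangle|\le\|A\|$, which is $O(n)$ for Gaussian $\bA$. Let
$\bS$ be the symmetrization of $\bA$. The matrices
\[
X_i=\frac12\begin{pmatrix}0&e_i^T/\sqrt n\\ e_i/\sqrt n&S_i/\|S\|\end{pmatrix}
\]
satisfy $\sum_iX_i^2\preceq1$, and the top left entry of $\bA(X)$ is
$\|\bS\|_F^2/(8n\|S\|)=\Omega(n)$.
\end{remark}

\section{Lower Bounds via Prescribed Moments}

In this section we derive our other results from Theorem~\ref{thm:moments}.

\begin{lemma}\label{lem:truncate}
Let $\bS\ne0$ be symmetric, $\lambda\ge\lambda(\bS)$, and
$\kappa=\lambda^2n^{3/2}/\|\bS\|_F^2$. Some tracial von Neumann algebra contains
self-adjoint contractions $R_1,\dots,R_n$ with
$\tr\bS(R)\ge c\kappa^{-4}\lambda n^{3/2}$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:moments} to $\bY=c_0\bS/\lambda$. Then
$\tr\bS(Z)=c_0\lambda n^{3/2}/\kappa$. Let $Z_i'=Z_i\mathbf 1[|Z_i|\le K]$. The
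fourth-moment bound gives $\|Z_i-Z_i'\|_2^2\le3/K^2$, and it bounds both
$\|\sum_iZ_i^2\|_2$ and $\|\sum_iZ_i'^2\|_2$ by $\sqrt3\,n$. Replacing $Z$ by $Z'$ in
one argument at a time, Lemma~\ref{lem:upper} gives
\[
|\tr\bS(Z)-\tr\bS(Z')|\le18\lambda n^{3/2}/K .
\]
Take $K=36\kappa/c_0$ and $R=Z'/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Lemma~\ref{lem:upper}, and Lemma~\ref{lem:truncate} with $X=R/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bS$ be the symmetrization of $\bA$. With probability at least $3/4$, three
events occur together: $\lambda(\bS)\le Cn^{3/4}$, by Lemma~\ref{lem:gauss};
$\|\bS\|_F^2\ge n^3/7$; and the entries of $\bS$ with a repeated index have absolute
sum at most $Cn^2$. In that case $\opt(\bA)\le2Cn^{3/4}$, and
Lemma~\ref{lem:truncate} with $\lambda=Cn^{3/4}$ gives contractions with
$\tr\bS(R)\ge cn^{9/4}$.

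Let $t_1,\dots,t_n$ be independent and uniform in $[-1,1]$. Put
$U_i=\operatorname{sign}(R_i-t_i)$, with $\operatorname{sign}0=1$. Then $U_i^2=1$,
and $\E\tr U_iU_jU_k=\tr R_iR_jR_k$ for distinct $i,j,k$. So for some $t$ we have
$\tr\bS(U)\ge cn^{9/4}-2Cn^2$, and $X=U/\sqrt n$ has value $\Omega(n^{3/4})$.

It remains to improve the probability. Every feasible $X$ satisfies
\[
\sum_{ijk}|\tr X_iX_jX_k|^2\le\sum_i\|X_i\|_2^2\sum_{jk}\|X_jX_k\|_2^2\le1 .
\]
Hence $\opt(\bA)$ is a $1$-Lipschitz function of $\bA$, and so is the supremum
restricted to $X_i^2=1/n$. Both have median $\Theta(n^{3/4})$, and Gaussian
concentration completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sos}]
The operators of Theorem~\ref{thm:main} satisfy $\sum_iX_i^2=1$. Substituting them
into a certificate and taking the trace proves the first item.

For any feasible $X$, the operator $V=\sum_iv_iX_i$ is a contraction. So the signal
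changes the value by at most $\tau$, which proves the claim for small $\tau$. For
$\tau\ge n^{3/4}/\varepsilon$, the upper bound of Theorem~\ref{thm:main} forces
$\tr V^3\ge1-O(\varepsilon)$. As in \cite{HSS15}, we conclude from $u\ge2u^3-1$ on
$[-1,1]$.
\end{proof}

\section{Construction of the Trace}

Throughout this section, $\bY$ is a symmetric tensor and $\beta\ge0$ satisfies
\begin{equation}\label{eq:hyp}
\|H-\beta ww^T\|\le\eta,\qquad H=\sum_iY_i\otimes Y_i,
\end{equation}
where $\eta$ is a small absolute constant, fixed in Lemma~\ref{lem:stack}.

\subsection{Webs and Formal Statement}

A \emph{web} is a finite directed graph embedded in a disk, considered up to isotopy.
It has \emph{terminals} of degree $1$ on the boundary and \emph{vertices} of degree
$3$ in the interior. Each vertex is a source or a sink, and each component contains a
terminal. The \emph{degree} of a face is its number of corners at vertices. An
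\emph{inner} face is one that does not touch the boundary. Its degree is even, since
sources and sinks alternate around it. A web is \emph{non-elliptic} if all inner faces
have degree at least $6$.

\begin{theorem}[Kuperberg \cite{Kup96}; see also \cite{KK99}]\label{thm:kup}
Fix $\ell$ terminals and the directions of their edges. The non-elliptic webs with
this boundary index a basis of the $\mathfrak{sl}_3$-invariants in the corresponding
tensor product of $\ell$ copies of $\mathbb C^3$ or its dual. In particular there are
at most $3^\ell$ of them.
\end{theorem}

In a \emph{labeling} of a web, each edge is either \emph{plain}, with one label in
$[n]$, or \emph{doubled}, with two parallel strands that each have a label in $[n]$.
The weight of a vertex is
\begin{itemize}
\item $Y_{ijk}$, if its edges are plain with labels $i,j,k$;
\item the imaginary number $\sqrt{-\beta}$, if exactly one edge is doubled and each of
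its strands has the label of the plain edge on the same side;
\item $0$ otherwise.
\end{itemize}
Given labels at the terminals, the \emph{value} of the web is the sum, over all
labelings that agree with them, of the product of the vertex weights. If all terminal
labels are plain, the value is real, since each doubled edge then contributes $-\beta$.

We define a linear functional $\varphi$ on complex polynomials in noncommuting
variables $z_1,z_1^*,\dots,z_n,z_n^*$. Write a word counterclockwise around the disk.
The letter $z_i$ is an inward edge with plain label $i$, and $z_i^*$ is an outward one.
Let $\varphi$ of the word be the sum of the values of all non-elliptic webs with this
boundary. Then $\varphi(1)=1$. Rotating webs shows $\varphi(pq)=\varphi(qp)$.
Reflecting them and reversing all edges shows $\varphi(p^*)=\overline{\varphi(p)}$. Up
to these symmetries, the nonzero moments of degree $1$ to $4$ are
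\begin{equation}\label{eq:low}
\begin{gathered}
\varphi(z_iz_j^*)=\delta_{ij},\qquad\varphi(z_iz_jz_k)=Y_{ijk},\qquad
\varphi(z_iz_j^*z_kz_l^*)=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk},\\
\varphi(z_iz_jz_k^*z_l^*)=(1-\beta)\,\delta_{il}\delta_{jk}+\sum_aY_{aij}Y_{akl}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:trace}
For every polynomial $p$ we have $\varphi(p^*p)\ge0$. For every word $u$ of length
$\ell$ we have $|\varphi(u)|\le(3n^{1/4})^\ell$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Take $c_0=\sqrt{\eta/2}$, and apply Theorem~\ref{thm:trace} to $\sqrt2\,\bY$. If
$\varphi(p^*p)=1$ and $r$ is a power of $2$, repeated Cauchy--Schwarz gives
$\varphi(p^*z_i^*z_ip)\le\varphi(p^*(z_i^*z_i)^rp)^{1/r}$. Letting $r\to\infty$ shows
that left multiplication by $z_i$ has norm at most $3n^{1/4}$ for the inner product
$\varphi(p^*q)$. The GNS construction therefore yields a tracial von Neumann algebra
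whose trace extends $\varphi$.

Put $Z_i=(z_i+z_i^*)/\sqrt2$. By \eqref{eq:low}, the first three moments are as
required. Moreover $\tr Z_i^4-2$ is a diagonal entry of the matrix $H-\beta ww^T$ of
$\sqrt2\,\bY$, so it is at most $\eta\le1$.
\end{proof}

The remaining subsections prove Theorem~\ref{thm:trace}.

\subsection{Factoring the Moment Matrix}

From now on webs are drawn in a rectangle, with \emph{inputs} on the bottom side and
\emph{outputs} on the top side. A \emph{wire} is an edge from an input to an output.
We write $W_2W_1$ for $W_2$ placed on top of $W_1$. We write $W^T$ for $W$ reflected
top to bottom, with all edges reversed.

Let $\cE$ be the Hilbert space with an orthonormal basis indexed by a direction (up or
down) together with a plain or doubled label. Let $\cF=\bigoplus_m\cE^{\otimes m}$ be
the algebraic direct sum. We identify its subspace $\cF_0$, spanned by strings of plain
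labels, with the space of polynomials. The values of a web $W$ form a matrix $[W]$ on
$\cF$, mapping inputs to outputs. We have $[W_2W_1]=[W_2][W_1]$ and $[W^T]=[W]^T$,
where the transpose involves no conjugation. Webs placed side by side give tensor
products. For words $u,u'$,
\begin{equation}\label{eq:gram}
\varphi(u^*u')=\sum_{W\text{ non-elliptic}}[W]_{u,u'} .
\end{equation}

A \emph{cut} of a web is a set $U$ of vertices. Its \emph{size} $s(U)$ is the number of
edges that join $U$ and the inputs to the other vertices and the outputs. The function
$s$ is submodular.

\begin{definition}
A web is \emph{expanding} if every cut has size at least the number of inputs. It is
\emph{$F$-expanding} if this holds for all cuts disjoint from the vertex set $F$. It is
\emph{reducing} if every cut has size at least the number of outputs, with equality
only for the set of all vertices. A web $M$ is \emph{level} if $M$ and $M^T$ are both
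expanding. A web is \emph{spanning} if each component has an input and an output.
\end{definition}

Each component of an expanding web has an output, since otherwise its vertices would
form too small a cut. Likewise each component of a reducing web has an input. Level
webs are spanning and have equally many inputs and outputs.

\begin{lemma}\label{lem:cut}
The following hold for all webs, elliptic or not.
\begin{enumerate}
\item Let $F$ be a possibly empty set of vertices of $W$, each joined to an output by a
path within $F$. There is exactly one factorization $W=W_2W_1$ in which $W_1$ is
reducing, and $W_2$ contains $F$ and is $F$-expanding.
\item Suppose $W_1$ is reducing and no edge of $W_2$ joins two inputs. Then $W_2W_1$
has the same minimum cut size as $W_2$, and it is reducing if and only if $W_2$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
In the setting of the second item, let $V_1$ be the vertex set of $W_1$. Cuts of
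$W_2W_1$ contained in $V_1$ correspond to cuts of $W_1$ of the same size, and cuts
containing $V_1$ correspond to cuts of $W_2$. By submodularity,
\begin{equation}\label{eq:uncross}
s(U)\ge s(U\cup V_1)+s(U\cap V_1)-s(V_1)\ge s(U\cup V_1),
\end{equation}
and the last inequality is strict unless $U\supseteq V_1$. This proves the second item.

For the first, consider the cuts disjoint from $F$ that have least size. They are
closed under intersection, so there is a smallest one, $U_0$. Merge the inputs into one
node and the outputs into another. Both sides of $U_0$ are then connected, since a stray
component avoids $F$ and could be moved across to decrease the size. By planar duality,
a simple curve across the rectangle meets exactly the edges of the cut, and it is unique
up to isotopy. Splitting $W$ along it gives a factorization with the stated properties.
In any such factorization, \eqref{eq:uncross} forces $V_1=U_0$.
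\end{proof}

A \emph{gap} is the boundary interval between two consecutive inputs or two consecutive
outputs. It is \emph{closed} if its face meets the boundary nowhere else. The degree and
the corners of a closed gap are those of its face.

\begin{lemma}\label{lem:glue}
Let $W_1$ and $W_2$ be non-elliptic. Suppose $W_1$ is reducing and each component of
$W_2$ has an output. Then $W_2W_1$ is non-elliptic if and only if no closed input gap of
$W_2$ of degree $1$ meets a closed output gap of $W_1$ of degree $3$. In particular,
$W_2W_1$ is non-elliptic if $W_2$ is expanding.
\end{lemma}
\begin{proof}
No face of $W_1$ meets two output gaps, as it would enclose a component with no input.
Similarly no face of $W_2$ meets two input gaps. So each new inner face is the union of
one closed gap from each web.

A closed output gap of $W_1$ has degree at least $3$. Indeed, degree $0$ means an edge
between two outputs. For degree $1$ or $2$, removing the corners from the cut of all
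vertices would not increase its size. A closed input gap of $W_2$ has degree at least
$1$. The sum of the two degrees is even, so it is below $6$ only in the case $3+1$.
Finally, a gap of degree $1$ comes from a vertex with two inputs, which an expanding web
cannot have.
\end{proof}

\begin{lemma}\label{lem:three}
Every web has a unique factorization $L'^TML$ with $L,L'$ reducing and $M$ level. The
web is non-elliptic if and only if all three factors are.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cut}(1) with $F=\emptyset$ twice, to write $W=W_2L$ and
$W_2^T=M^TL'$. By Lemma~\ref{lem:cut}(2), $W_2$ is expanding if and only if $M$ is. This
gives existence and uniqueness. An inner face of a factor is an inner face of $W$.
Conversely, if the factors are non-elliptic, apply Lemma~\ref{lem:glue} to $M^TL'$ and
then to $W_2L$.
\end{proof}

Let $\xi\colon\cF_0\to\cF$ be the sum of $[L]$ over non-elliptic reducing webs, and let
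$Q$ be the sum of $[M]$ over non-elliptic level webs. A reducing web has no more outputs
than inputs, so $\xi$ does not increase degree. By Theorem~\ref{thm:kup}, these sums are
finite on any given vector. Now \eqref{eq:gram} becomes
\begin{equation}\label{eq:factor}
\varphi(u^*u')=(\xi u)^TQ\,(\xi u').
\end{equation}

\subsection{Norm Bounds for Expanding Webs}

A \emph{split} is a single vertex with one input and two outputs, and a \emph{merge} is
its transpose. A \emph{gate} consists of two vertices joined by an edge, the
\emph{rung}, where each vertex has one input and one output. In products we pad these
webs with wires.

\begin{lemma}\label{lem:circuit}
A non-elliptic, expanding, spanning web with $m$ inputs and $m'$ outputs is a product of
$m'-m$ splits and some number of gates.
\end{lemma}
\begin{proof}
We induct on the number of vertices, and may assume that the web $W$ is connected and
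has a vertex. A connected web with $v$ vertices and $\ell$ terminals has $\ell$ boundary
faces, $(v-\ell)/2+1$ inner faces, and $3v$ corners. If it is non-elliptic, then
\begin{equation}\label{eq:gb}
\sum_{f\text{ boundary}}(3-\deg f)=6+\sum_{f\text{ inner}}(\deg f-6)\ge6 .
\end{equation}

The input gaps contribute at most $1$ to the left side. To see this for $m\ge2$, let $d$
be their total degree and $U$ the set of their corners. No vertex has two inputs. The
$m-2$ vertices at inputs other than the first and last are each a corner twice, and
contribute no edge to the cut $U$. Every other vertex of $U$ contributes at most one. So
$m\le s(U)\le d-2(m-2)$, that is, $3(m-1)-d\le1$.

The two faces at the sides of the rectangle contribute at most $2$ each. Hence some
output gap has degree at most $2$. If one has degree $1$, remove its corner as a split
and apply induction.

Otherwise, each output gap of degree $2$ exhibits $W$ as a gate on top of a web $W'$,
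obtained by deleting the rung. Call the gap \emph{bad} if this deletion separates a piece
with no input. We claim that some gap of degree $2$ is not bad. Suppose not, and choose a
bad gap whose piece $P$ is smallest. Regard $P$ as a web whose terminals are the rung and
some consecutive outputs of $W$. Its two faces next to the rung contribute at most $4$ to
\eqref{eq:gb}. So some gap between outputs of $P$ has degree $2$. The rung of that gap
lies inside $P$ and separates a smaller piece, a contradiction.

For a gap that is not bad, every component of $W'$ has an input, and the cuts of $W'$ are
cuts of $W$. So $W'$ is non-elliptic, expanding and spanning, and induction applies. The
number of splits is $m'-m$ because gates preserve the number of strands.
\end{proof}

The next lemma is the only place where the proof of Theorem~\ref{thm:trace} uses
\eqref{eq:hyp}. Put $\gamma=8\sqrt\eta$.

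\begin{lemma}\label{lem:norm}
A gate has norm at most $\gamma^2$. A split or merge has norm at most $\gamma n^{1/4}$.
The block of a merge in which the output is doubled has norm at most $\gamma n^{-1/4}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:beta}, $\beta\le3\eta/\sqrt n$ and $\|Y\|\le2\sqrt\eta\,n^{1/4}$. We
divide each matrix into blocks according to which terminals are doubled, and add the
norms of the blocks.

A merge has four nonzero blocks. The plain block is $Y^T$. A doubled output gives
$\sqrt{-\beta}\,\Id$. A doubled input gives $\sqrt{-\beta}\,\Id\otimes w^T$ or its mirror
image, of norm $\sqrt{\beta n}$. The total is at most
$(2+3\sqrt3)\sqrt\eta\,n^{1/4}$.

In a gate with plain terminals, a plain rung contributes $H$ and a doubled rung
contributes $-\beta ww^T$. So this block has norm at most $\eta$. If some terminal is
doubled, the rung is plain. The four blocks with one doubled terminal are
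$\sqrt{-\beta}$ times a tensor product of $\Id$ with $Y$ or $Y^T$, of norm at most
$\sqrt{12}\,\eta$. There are four blocks with a doubled terminal at each vertex. They are
$-\beta\,\Id\otimes w\otimes\Id$, its transpose, and $-\beta\,\Id$ twice, each of norm at
most $3\eta$. The total is at most $27\eta$.
\end{proof}

In particular, a non-elliptic level web with $v$ vertices has norm at most $\gamma^v$.

\subsection{Eliminating Doubled Edges}

The coordinates of $\xi u$ with doubled labels may be imaginary, so \eqref{eq:factor}
does not yet show positivity. We now express them through the plain coordinates. For a
set $S$ of positions, let $P_S$ project $\cF$ onto the strings whose doubled labels are
exactly at $S$.

\begin{definition}\label{def:layer}
A \emph{layer with pattern $S$} is a triple $(\Gamma,B,\Lambda)$ with the following
properties.
\begin{enumerate}
\item $\Gamma=R\Gamma_0$ is non-elliptic and reducing. Here $\Gamma_0$ is expanding, and
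$R$ is a row of merges and wires in which the merges end exactly at the outputs in $S$.
\item $B$ is a set of closed input gaps of $\Gamma$ of degree $1$.
\item $\Lambda$ is a non-elliptic reducing web that fits below $\Gamma$. Each gap in $B$
is a closed output gap of $\Lambda$ of degree $3$, and $\Lambda$ is $F$-expanding, where
$F$ is the set of corners of these gaps in $\Lambda$.
\end{enumerate}
The \emph{value} of the layer $D=(\Gamma,B,\Lambda)$ is
$[D]=(-1)^{|B|}P_S[\Gamma\Lambda]$.
\end{definition}

If $S=\emptyset$, a layer consists only of wires, since this is true of any web that is
both expanding and reducing.

\begin{lemma}\label{lem:layer}
\leavevmode
\begin{enumerate}
\item In a layer, the webs $\Gamma_0$, $\Gamma$ and $\Lambda$ are spanning.
\item For every $S$ we have $P_S\xi=\sum_D[D]\,\xi$, summed over layers with pattern $S$.
\item A layer with $v$ vertices has $\|[D]\|\le\gamma^v$.
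\end{enumerate}
\end{lemma}
\begin{proof}
(1) Each component of $\Gamma_0$ has an output, and $\Gamma$ is reducing, so $\Gamma$ is
spanning. Suppose a component of $\Gamma_0$ has no input. It must feed at least one merge
of $R$. Remove its vertices, and the merges it feeds, from the cut of all vertices of
$\Gamma$. Each such merge takes its output edge out of the cut and adds at most one edge.
So the size does not increase, which is impossible because $\Gamma$ is reducing. In
$\Lambda$, a component with no output would avoid $F$ and give too small a cut.

(2) Let $L$ be a non-elliptic reducing web that contributes to $P_S\xi$. Its inputs are
plain, so each output in $S$ is attached to a vertex. These vertices are distinct, since
no vertex of a reducing web has two outputs. Pulling them to the top writes $L=RL_0$. By
Lemma~\ref{lem:cut}, there is a unique factorization $L_0=\Gamma_0L_1$ with $\Gamma_0$
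expanding and $L_1$ reducing, and $\Gamma=R\Gamma_0$ is reducing.

Conversely, take any $\Gamma$ as in Definition~\ref{def:layer} and any non-elliptic
reducing $L_1$ that fits below it. Then $\Gamma L_1$ is reducing. By
Lemma~\ref{lem:glue}, it is non-elliptic unless some closed input gap of $\Gamma$ of
degree $1$ is closed of degree $3$ in $L_1$. Inclusion--exclusion over these gaps gives
\[
P_S\xi=\sum_\Gamma\sum_B(-1)^{|B|}P_S[\Gamma]\sum_{L_1}[L_1],
\]
where $L_1$ now ranges over the non-elliptic reducing webs in which all gaps of $B$ are
closed of degree $3$.

Let $F$ be the set of corners of these gaps. Lemma~\ref{lem:cut} factors $L_1$ uniquely
as $\Lambda L_2$, with $\Lambda$ as in Definition~\ref{def:layer} and $L_2$ non-elliptic
and reducing. Every such pair $(\Lambda,L_2)$ that fits together occurs. By
Lemmas~\ref{lem:cut} and~\ref{lem:glue}, it suffices to check that no vertex of $\Lambda$
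has two inputs. For a vertex outside $F$, this holds because $\Lambda$ is $F$-expanding. A
vertex in $F$ has two edges on the face of a closed output gap, and neither is an input.
Hence $\sum_{L_1}[L_1]=\sum_\Lambda[\Lambda]\,\xi$.

(3) Let $\Gamma$ have $g$ outputs and $h$ inputs. The corners in $\Gamma$ of the gaps in
$B$ are $|B|$ distinct vertices with two inputs each. They form a cut of size at most
$h-|B|$, so $h-|B|\ge g$. By Lemma~\ref{lem:circuit}, $\Gamma_0$ is a product of gates
and
\[
g+|S|-h\le|S|-|B|
\]
splits.

For a set $F'$ of vertices of $\Lambda$, let $e(F')$ be the size of the cut complementary
to $F'$, minus $h$. This function is submodular and nonnegative, hence subadditive. The
three corners of one gap in $B$ have $e\le1$, so $e(F)\le|B|$. As $\Lambda$ is
$F$-expanding, it has at most $h+|B|$ inputs. By Lemma~\ref{lem:circuit} for $\Lambda^T$,
it is a product of gates and at most $|B|$ merges.

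The $|S|$ merges of $R$ have doubled outputs. Lemma~\ref{lem:norm} now gives
\[
\|[D]\|\le\gamma^v\cdot n^{-|S|/4}\cdot n^{(|S|-|B|)/4}\cdot n^{|B|/4}=\gamma^v.\qedhere
\]
\end{proof}

A \emph{tower} $T$ is a sequence of layers $D_1,D_2,\dots$, each placed below the
previous one, whose patterns $S_1,S_2,\dots$ are eventually empty. We require that each
position in $S_{r+1}$ be an input of $D_r$ that is attached to a vertex of $D_r$. The
value of the tower is $[T]=[D_1][D_2]\cdots$.

We iterate Lemma~\ref{lem:layer}(2), inserting $\xi=\sum_SP_S\xi$ at each step. The
requirement on $S_{r+1}$ discards only zero terms, because a wire of $D_r$ ends outside
$S_r$ and so is plain. A layer with nonempty pattern is reducing and has a vertex, so it
has more inputs than outputs. Since $\xi$ does not increase degree, the iteration stops on
any given polynomial. We obtain
\begin{equation}\label{eq:tower}
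\xi=\sum_T[T]\,\xi_0,\qquad\xi_0=P_\emptyset\xi .
\end{equation}

\subsection{Positivity}

A \emph{stack} is a triple $(T',M,T)$ of two towers and a non-elliptic level web, such
that $T'^TMT$ is defined. Its value is $[T']^T[M][T]$, a real matrix on $\cF_0$. Let $G$
be the sum of the values of all stacks. It is symmetric, and each entry is a finite sum.
The matrix $\xi_0$ is real, so \eqref{eq:factor} and \eqref{eq:tower} give
\begin{equation}\label{eq:final}
\varphi(p^*p)=G(\xi_0p,\xi_0p),\qquad\text{where } G(p,q)=\bar p^{\,T}Gq .
\end{equation}
Let $K$ be the sum of the values of the nonempty stacks whose underlying web is connected.
Let $K_{a,b}$ be its block from degree $b$ to degree $a$.

\begin{lemma}\label{lem:stack}
We have $G=\sum_{j\ge0}K^{\otimes j}$, and $K_{a,b}=0$ unless $a,b\ge1$. If $\eta$ is a
small enough absolute constant, then $K=\Id_1+K'$, where $\Id_1$ is the identity in degree
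$1$ and $\|K'_{a,b}\|\le4^{-a-b}$ for all $a,b$.
\end{lemma}
\begin{proof}
All constituent webs of a stack are spanning. So the components of the underlying web are
spanning and lie side by side. Cut sizes add over components, and each closed gap belongs
to a single component. Hence the conditions defining a stack hold if and only if they hold
for each component. This proves the first sentence.

The connected stacks without vertices are single plain wires, and they contribute $\Id_1$.
A connected stack with $v\ge1$ vertices has $a+b\le v+2\le3v$ terminals. Its norm is at
most $\gamma^v$, by Lemmas~\ref{lem:circuit}, \ref{lem:norm} and~\ref{lem:layer}.

We claim that there are at most $C^v$ such stacks. The underlying web has at most $2v+1$
edges, and there are at most $12^e$ rooted planar maps with $e$ edges \cite{Tut63}. So
there are at most $C^v$ underlying webs. For each of the two towers, record which edges lie
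in one of its patterns. Record also which vertices are the corner, in some $\Gamma$, of a
gap in the corresponding set $B$. This takes $O(v)$ bits, and we check that it determines
the stack.

Any product of consecutive webs $\Gamma$ and $\Lambda$ in a tower is reducing, by
Lemma~\ref{lem:cut}(2). So Lemma~\ref{lem:three} recovers $M$ and the underlying webs of
both towers. Suppose $D_1,\dots,D_{r-1}$ have been recovered and removed. An edge in a
pattern crosses no other interface between the layers of its tower. So $S_r$ is the set of
outputs that lie on recorded edges. This determines $R$. Lemma~\ref{lem:cut}(1) then
determines $\Gamma_0$, the recorded vertices determine $B$, and Lemma~\ref{lem:cut}(1)
determines $\Lambda$. This proves the claim.

Therefore $\|K'_{a,b}\|\le\sum_{v\ge(a+b)/3}(C\gamma)^v$. We fix $\eta$ so small that
$\gamma\le1$ and this sum is at most $4^{-a-b}$ for all $a,b\ge1$.
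\end{proof}

\begin{lemma}\label{lem:positive}
For every polynomial $p$ we have $G(p,p)\ge0$.
\end{lemma}
\begin{proof}
For a word $u$, let $p_u$ be the polynomial obtained by keeping the monomials of $p$ that
begin with $u$ and deleting that prefix. Let $N_a=\sum_{|u|=a}G(p_u,p_u)$, so that
$N_0=G(p,p)$. We show by induction on the degree of $p$ that $N_0\ge N_1/2\ge0$. This is
clear for constants.

By the induction hypothesis, $G$ is positive semidefinite on the span of the $p_u$ with
$|u|\ge1$. Applying the hypothesis to each such $p_u$ gives $N_{a+1}\le2N_a$ for $a\ge1$.
If $p_\circ$ is the constant term of $p$, Lemma~\ref{lem:stack} gives
\[
N_0=|p_\circ|^2+N_1+\sum_{a,b\ge1}\ \sum_{|u|=a,\,|u'|=b}K'_{u,u'}\,G(p_u,p_{u'}).
\]
The inner sum is at most $\|K'_{a,b}\|\sqrt{N_aN_b}$ in absolute value. Hence
\[
N_0\ge N_1-\Big(\sum_{a\ge1}4^{-a}\,2^{(a-1)/2}\Big)^2N_1\ge\frac{N_1}2.\qedhere
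\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Positivity follows from \eqref{eq:final} and Lemma~\ref{lem:positive}. For the growth
bound, take a connected non-elliptic web with $\ell$ terminals, and draw it with a single
input. It is expanding and spanning, so it is a product of gates and $\ell-2$ splits. By
Lemma~\ref{lem:norm}, its values are at most $n^{\ell/4}$ in absolute value. Values
multiply over components, and by Theorem~\ref{thm:kup} at most $3^\ell$ webs contribute to
a word of length $\ell$.
\end{proof}

\section{Conclusion}

\subsection*{Open Problems}
Our operators come from the GNS construction, and we do not know whether finite matrices
with the normalized trace can attain $\Omega(n^{3/4})$. If they cannot, then a typical
cubic witnesses the failure of Connes' embedding conjecture, which was disproved by very
different means in \cite{JNV20}.

We have not determined the constant in Theorem~\ref{thm:main}. We also expect that the
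tracial maximum of a Gaussian tensor of order $k$ is $\Theta(n^{k/4})$, but our curvature
count is specific to $k=3$.

Finally, one can evaluate $\bA(X,Y,Z)$ in a state, on three tuples that commute with one
another but not internally. This is a random three-player XOR game. Is its value closer to
$n^{1/2}$ or to $n^{3/4}$?

\appendix
\section{Concentration Bounds}

We need the spectral estimate of \cite{HSS15} for a symmetrized tensor and without its
logarithmic factor. It is a routine consequence of the following inequality.

\begin{theorem}[{\cite[Corollary 2.2 and Lemma 2.5]{BBvH23}}]\label{thm:bbvh}
Let $X=\sum_sg_sM_s$, where the $g_s$ are iid standard Gaussians and the $M_s$ are real
$d\times d$ matrices. Let $\sigma^2$ be the larger of $\|\sum_sM_s^TM_s\|$ and
$\|\sum_sM_sM_s^T\|$. Let $\nu^2$ be the norm of the covariance matrix of the entries of
$X$. Then $\E\|X\|\le2\sigma+C\sqrt{\sigma\nu}\,(\log d)^{3/4}$.
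\end{theorem}

\begin{lemma}\label{lem:gauss}
Let $\bS$ be the average of the six index permutations of a tensor $\bA$ with iid standard
Gaussian entries. Then $\E\lambda(\bS)^2\le Cn^{3/2}$.
\end{lemma}
\begin{proof}
Write $\Phi(\bS,\bS')=\sum_iS_i\otimes S_i'$. A direct computation gives
$\E\Phi(\bS,\bS)=\frac{n+2}6(ww^T+\Pi)$, where $\Pi$ swaps the two tensor factors. Taking
$\beta=(n+2)/6$, it suffices to bound the deviation of $\Phi(\bS,\bS)$ from its mean.

Let $(\bA',\bS')$ be an independent copy of $(\bA,\bS)$, and put
$\bS_\pm=(\bS\pm\bS')/\sqrt2$. Then $(\bS_+,\bS_-)$ is distributed as $(\bS,\bS')$, and
\[
\Phi(\bS,\bS)-\Phi(\bS',\bS')=\Phi(\bS_+,\bS_-)+\Phi(\bS_-,\bS_+).
\]
Jensen's inequality and the triangle inequality give
\[
\E\|\Phi(\bS,\bS)-\E\Phi(\bS,\bS)\|\le2\,\E\|\Phi(\bS,\bS')\|\le2\,\E\|\Phi(\bS,\bA')\| .
\]
Conditioned on $\bS$, the last matrix is a Gaussian series with coefficients
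$S_i\otimes e_je_k^T$. It has $\sigma=\sqrt n\,\|S\|$ and $\nu=\|S\|$. By
Theorem~\ref{thm:bbvh}, its expected norm is at most $C\sqrt n\,\|S\|$. Finally,
$\E\|S\|\le\E\|A\|\le n+\sqrt n$.
\end{proof}

\end{document}
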